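\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[top=2.2cm,bottom=2.3cm,left=2.7cm,right=2.7cm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Env}{\mathcal E}
\newcommand{\Pop}{\mathcal P}
\newcommand{\Bad}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{A Hysteresis Law for Large Logit Matching Markets:\\
Historical Reachability under Substitutable Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under substitutable hospital choice, employment at a stable matching can
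depend on the order in which agents have entered and left.  We determine this
dependence in large random markets.  Doctors belong to finitely many types and
have logit preferences with lists of bounded expected length.  Hospitals have
bounded capacities and apply arbitrary substitutable, consistent rules to
independent match-specific scores.  Entries and exits are independent of these
draws, may be exponentially numerous, and are each followed by proposal chains.

For generic market compositions, unemployment obeys a deterministic hysteresis
law with probability exponentially close to one.  It stays near a solution of
an explicit balance equation, is unaffected by turnover that preserves the
composition, and moves after a one-directional shock to the nearest solution
in that direction.

We also identify the reachable outcomes.  A solution at which the balance
function is rising determines the matching up to a vanishing fraction of
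doctors, and it can be reached with temporary agents.  With one type of doctor,
or with irreducibly competing types, no other solution can be reached.  With
one type, history is irrelevant at every generic labor force exactly when one
explicit curve is nondecreasing.  This condition is strictly weaker than the
law of aggregate demand.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose that a labor market receives a temporary inflow of workers, or loses
some of its employers for a while.  Each arrival and departure sets off a chain
of applications or offers that restores stability.  Later the original
population is back in place.  Is employment back in place as well?  If it is
not, how large a shock is needed to leave a trace, and does ordinary turnover
erase that trace?

One line of work studies how histories select among stable matchings.
\citet{Ma1996} shows that sequential entry can miss stable matchings, and
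\citet{Cheng2016} shows that recognizing the attainable ones is NP-complete.
\citet{Yang2026} introduces the histories used here, in which agents on both
sides enter and exit repeatedly.  Such histories still miss stable matchings,
but under responsive preferences every stable matching becomes reachable once
suitably designed temporary agents are admitted.  That paper leaves open both
general substitutable choice and temporary agents whose preferences cannot be
designed.  The response to a single shock is described by
\citet{BlumRothRothblum1997}, \citet{HatfieldMilgrom2005}, \citet{WuRoth2018},
and \citet{Bonifacio2022}.  These descriptions are lattice theoretic.  They
give the direction of the adjustment, and we are interested in its size.

A second line studies large random markets.  \citet{ImmorlicaMahdian2005} and
\citet{KojimaPathak2009} show that few agents have several stable partners when
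lists are short.  \citet{Menzel2015} derives a logit limit for one-to-one
markets, and \citet{Arnosti2022} models finite capacities through Poisson
demand.  These papers are static and assume unit demand or responsive
preferences.  In that case all stable matchings employ the same doctors, so
history cannot affect employment.  Under substitutability alone it can
\citep{HatfieldMilgrom2005}.  A hospital that would rather have one senior than
two juniors may answer one application with two rejections, and rejection
chains can then branch.

We solve the history problem for large markets with logit doctors and
arbitrary substitutable hiring rules of bounded capacity.  Let \(n\) measure
market size, and suppose for the moment that there is one type of doctor.  If
\(un\) doctors are unemployed, a hospital of attractiveness \(v\) faces
approximately a Poisson number of applicants with mean \(vu\).  Let \(ng(u)\) be
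the expected total number of hires from such pools.  With \(\lambda n\) doctors,
the unemployed and the employed add up to the labor force when
\begin{equation}
  u+g(u)=\lambda .
  \label{eq:intro}
\end{equation}
Our first two results show that this equation governs the entire history.
Every stable matching lies near a solution.  For generic values of \(\lambda\),
unemployment moves to the first solution on its right when \(\lambda\) rises,
and to the first solution on its left when \(\lambda\) falls.  Turnover at a
constant composition leaves it in place, even over \(e^{cn}\) events.  The
theorems cover several types of doctors, heterogeneous hospitals, and shocks on
both sides.

Our remaining results describe the historically reachable set.  Two stable
matchings near the same upward crossing of \eqref{eq:intro} agree on all but
\(o(n)\) doctors.  Every upward crossing can be reached with temporary agents
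whose preferences are as random as everyone else's.  No population sequence of
length at most \(e^{cn}\), fixed independently of the random draws, reaches a
downward crossing, except with exponentially small probability.  For generic
\(\lambda\), and up to \(o(n)\) doctors, there is thus a correspondence
\[
  \{\text{historically reachable matchings}\}
  \;\longleftrightarrow\;
  \{u:\ u+g(u)=\lambda,\ \ 1+g'(u)>0\}.
\]

The obstacle to such results is that the current matching has been selected by
the past.  It depends on all preferences in a complicated way, so the next chain
cannot be treated as a fresh random process.  We avoid this by controlling all
stable matchings at once.  Concatenate the applications of all doctors into one
sequence.  At most one way of cutting the sequence back into individual lists is
stable, so a union bound over exponentially many matchings costs only a
polynomial factor.  In this representation a rejection chain appends independent
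terms to the sequence, and a vacancy chain is dominated by uniformly random
deletion.

Sampling with replacement and deferred decisions go back to \citet{Wilson1972}
and \citet{Knuth1976}, and first-moment counts of stable matchings to
\citet{Knuth1976} and \citet{Pittel1989}.  Our comparison of two matchings is
analogous to the bivariate uniqueness test of \citet{AldousBandyopadhyay2005}.
Hysteresis governed by a mean-field equation is known in loss networks
\citep{GibbensHuntKelly1990} and random-field Ising models
\citep{DharShuklaSethna1997}.  \citet{CheKimKojima2019} allow general choice
functions in a different, static limit, with finitely many firms and a continuum
of workers.  To our knowledge, no earlier published result gives the limiting
outcome of entry and exit under general substitutable choice.

Section~\ref{sec:model} sets up the model.  Section~\ref{sec:barriers} proves
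the main estimate, and Section~\ref{sec:law} derives the hysteresis law.
Section~\ref{sec:reachable} determines the reachable outcomes.
Section~\ref{sec:discussion} interprets the results and records their limits.

\section{Random Markets and Their Histories}
\label{sec:model}

\subsection{Markets with substitutable choice}

There are \(m\) types of doctors.  Each doctor strictly ranks the hospitals and
the unmatched option \(\emptyset\).  Her \emph{list} consists of her acceptable
hospitals in descending order, followed by \(\emptyset\).  She also has a
\emph{score} in \([0,1]\) at each hospital, and the hospital sees her application
as the pair formed by her type and that score.

The \emph{hiring rule} \(C_h\) of hospital \(h\) is a measurable map that selects
a subset of each finite set of applications.  Every rule is substitutable and
consistent: for \(X\subseteq X'\),
\[
  C_h(X')\cap X\subseteq C_h(X),
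  \qquad\text{and}\qquad
  C_h(X')\subseteq X\ \Longrightarrow\ C_h(X)=C_h(X').
\]
A rule need not favor high scores, so a score may encode any match-specific
attributes.  We do not assume the \emph{law of aggregate demand}, which would
require \(|C_h(X)|\le|C_h(X')|\).

A \emph{population} \(S\) is a finite set of doctors and hospitals.  A matching
\(\mu\) of \(S\) is \emph{stable} if it is individually rational and no doctor
\(d\) prefers to \(\mu(d)\) a hospital \(h\in S\) that would choose her from
\(\mu(h)\cup\{d\}\).

We use an equivalent description.  The \emph{live} applications of \(d\) are the
entries of her list up to and including \(\mu(d)\).  A hospital in \(S\)
\emph{accepts} those it chooses from all the live applications addressed to it.
A hospital outside \(S\) accepts none, and \(\emptyset\) accepts all.  Then
\(\mu\) is stable if and only if \emph{the accepted applications are exactly the
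doctors' last live applications}.  Indeed, if \(\mu\) is stable, substitutability
shows that \(h\) accepts nobody outside \(\mu(h)\), and consistency and individual
rationality show that it accepts all of \(\mu(h)\).  The converse follows from
consistency.

\subsection{Proposal-chain continuation}

An \emph{event} is the entry or exit of one agent.  Starting from a stable
matching, the market is restabilized as follows, with acceptance computed in the
new population.
\begin{enumerate}[label=(\alph*)]
\item \emph{A doctor enters or a hospital exits.}  As long as some doctor has no
accepted live application, one such doctor makes the next entry of her list live.
\item \emph{A doctor exits or a hospital enters.}  An exiting doctor withdraws
her applications.  As long as some doctor has an accepted live application other
than her last, one such doctor withdraws all the applications that follow it.
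\end{enumerate}
These are the usual rejection and vacancy chains.  They extend the continuation
in \citet{Yang2026} to substitutable choice.  The next facts are standard.

\begin{lemma}[Continuations]
\label{lem:cont}
Throughout \emph{(a)}, each doctor has at most one accepted application, and the
set of unemployed doctors can only grow.  Throughout \emph{(b)}, each remaining
doctor has at least one accepted application, and that set can only shrink.  Each
process ends at a stable matching that does not depend on the order of moves.
\end{lemma}

\begin{proof}
In (a) the live set grows, so rejected applications stay rejected and only last
applications can be accepted.  In (b) the live set shrinks, so an accepted
application stays accepted until it is withdrawn.  This gives the invariants and
stability at termination.

Let \(J^*\) be the final live set of one run and \(J\) the current live set of
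another.  In (a), if \(J\subseteq J^*\), a doctor who has reached her last
application in \(J^*\) is accepted there and does not move.  In (b), if
\(J\supseteq J^*\), applications rejected in \(J^*\) are rejected in \(J\), so
nobody withdraws an application of \(J^*\).  Each inclusion is therefore
preserved.  Exchanging the runs shows that their outcomes coincide.
\end{proof}

A sequence of populations \(S_0=\varnothing,S_1,\ldots,S_T\), with one event
between consecutive dates, thus determines a \emph{history}
\((S_\tau,\mu_\tau)_{\tau=0}^T\).  Its length is the number of dates.  Agents may
return after leaving, or may be replaced by newcomers.

\subsection{Logit markets and the balance function}

Fix \(K\ge1\), and let \(n\) be large.  Each hospital hires at most \(K\) doctors
and has an \emph{attractiveness} \(v_{hi}\in[0,K]\) for each type \(i\).  A
population is \emph{admissible} if it has at most \(Kn\) agents on each side.
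Types, hiring rules, attractiveness, and population sequences are deterministic.

Scores are independent and uniform on \([0,1]\).  Independently of the scores and
of other doctors, a type-\(i\) doctor draws her ranking by sampling without
replacement, with weight \(v_{hi}\) on hospital \(h\) and weight \(n\) on
\(\emptyset\).  Equivalently, her utility from each option is the logarithm of its
weight plus an independent standard Gumbel term.  This is the logit model, and
its form is preserved under restriction to a subset of hospitals.  All draws are
made once and remain fixed through the history.

Let \(D_i(S)\) be the number of type-\(i\) doctors in \(S\), and let
\(nu_i(\mu)\) be the number of them who are unemployed at \(\mu\).  Vector
inequalities, including strict ones, hold in every coordinate, and \(\|\cdot\|\)
is the maximum norm.

A \emph{Poisson pool of intensity} \(u\in\mathbb R^m_+\) at \(h\) contains
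independent Poisson numbers of applications of the types \(j\), with means
\(v_{hj}u_j\) and independent uniform scores.  Add to it a test application of
type \(i\) with a uniform score, and let \(q_{hi}(u)\) be the probability that the
test application is chosen.  By Mecke's formula, the expected number of type-\(i\)
hires from the pool is \(v_{hi}u_iq_{hi}(u)\).

\begin{definition}[Balance function]
The balance function \(F^S\) of a population \(S\) is given by
\[
  F^S_i(u):=u_i\bigl(1+Q^S_i(u)\bigr)-\frac{D_i(S)}n,
  \qquad
  Q^S_i(u):=\frac1n\sum_{h\in S}v_{hi}\,q_{hi}(u).
\]
\end{definition}

Thus \(F_i^S\) is unemployment plus predicted employment minus the labor force.
The function \(q_{hi}\) is a Poisson mixture of numbers in \([0,1]\), so it is
smooth.  Differentiating the mixture and using substitutability gives
\begin{equation}
  -\partial_jq_{hi}(u)
  =v_{hj}\Pr\left(
  \begin{array}{l}
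  \text{the test application is chosen, but is rejected}\\
  \text{once a further type-\(j\) application is added}
  \end{array}\right).
  \label{eq:pivot}
\end{equation}
Consequently
\begin{equation}
  0\le-\partial_jq_{hi}(u)\le Kq_{hi}(u),
  \qquad
  e^{-Km\|u\|}q_{hi}(0)\le q_{hi}(u)\le q_{hi}(0).
  \label{eq:bounds}
\end{equation}
In particular, \(F_i^S\) is nonincreasing in \(u_j\) for \(j\ne i\).  Pools of
intensities \(u\) and \(u'\) can be coupled to differ with probability at most
\(Km\|u-u'\|\).  Hence, for admissible \(S\), the function \(F^S\) is Lipschitz
with a constant depending only on \(m\) and \(K\).

\section{Continuations Do Not Cross Barriers}
\label{sec:barriers}

The following theorem is the basis of the paper.  It needs no genericity
assumption, and all hospitals may have different rules.

\begin{theorem}[Barrier theorem]
\label{thm:barrier}
For every \(m\), \(K\), and \(\varepsilon>0\) there is \(c>0\) such that the
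following holds for all large \(n\).  Let \(\Pop\) be a fixed family of at most
\(e^{cn}\) admissible populations.  With probability at least \(1-e^{-cn}\), every
stable matching \(\mu\) of every \(S\in\Pop\) satisfies
\begin{enumerate}[label=(\roman*)]
\item \(\|F^S(u(\mu))\|\le\varepsilon\).
\end{enumerate}
Moreover, on the same event, whenever an entry or exit leads from \((S,\mu)\) to
\((S',\mu')\) with \(S'\in\Pop\), every \(b\in\mathbb R^m_+\) satisfies:
\begin{enumerate}[label=(\roman*),start=2]
\item if \(u(\mu)\le b\) and \(F_i^{S'}(b)>\varepsilon\) for all \(i\), then
\(u(\mu')\le b\);
\item if \(u(\mu)\ge b\) and \(F_i^{S'}(b)<-\varepsilon\) for all \(i\) with
\(b_i>0\), then \(u(\mu')\ge b\).
\end{enumerate}
\end{theorem}

Fix two admissible populations \(S\) and \(S'\), and discard all other agents.
Call a random event \emph{negligible} if its probability is at most \(e^{-cn}\)
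for \(n\ge n_0\), where \(c>0\) and \(n_0\) depend only on \(m\), \(K\), and the
stated accuracy.  Put
\[
  V_i:=n+\sum_{h\in S\cup S'}v_{hi},
  \qquad
  p:=\frac1{1+2K^2},
  \qquad
  B:=\frac{4K}p,
\]
so that \(n\le V_i\le n/p\).

We work in an auxiliary \emph{stream model}.  A type-\(i\) \emph{draw} is an
application with a uniform score, addressed to \(h\) with probability
\(v_{hi}/V_i\) and to \(\emptyset\) with probability \(n/V_i\).  Each doctor has an
infinite stream of independent draws of her type, and her list is this stream up
to its first \(\emptyset\).  Repeated draws of a hospital count as separate
applications.

A \emph{cut} of \(S\) gives each doctor \(d\in S\) a positive integer \(\ell_d\)
and makes her first \(\ell_d\) draws live.  The cut is \emph{stable} if the
accepted draws are exactly the last live ones.  Continuations are defined as
before, and Lemma~\ref{lem:cont} still holds.  Since \(\emptyset\) accepts
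everything, neither a stable cut nor its continuation passes the end of a list.
On lists without repetitions, stable cuts are the same as stable matchings.

\begin{lemma}[Replacement]
\label{lem:replace}
In both models, the event that the lists have total length above \(Bn\) is
negligible.  An event determined by the lists and their scores is negligible in
the logit model if it is negligible in the stream model.
\end{lemma}

\begin{proof}
In both models, each successive entry of a list is \(\emptyset\) with conditional
probability at least \(p\).  There are at most \(2Kn\) doctors, so a binomial tail
bound gives the first claim.  Also, for fixed \(\gamma>0\), the event that some
list is longer than \(\gamma n\) is negligible.

For a type-\(i\) list with distinct hospitals \(h_1,\ldots,h_L\), the ratio of its
logit probability to its stream probability is
\[
  \prod_{l=1}^L\frac{V_i}{V_i-v_{h_1i}-\cdots-v_{h_li}}
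  \le\Bigl(1+\frac{KL}n\Bigr)^L\le e^{KL^2/n}.
\]
Outside the two negligible events, the product of these ratios is at most
\(e^{KB\gamma n}\).  If the given event has stream probability at most
\(e^{-cn}\), take \(\gamma=c/(2KB)\).
\end{proof}

The next lemma concerns a fixed number of independent draws.  We allow three
groups of draws for use in Section~\ref{sec:reachable}.

\begin{lemma}[Concentration]
\label{lem:conc}
Take at most \(Bn\) independent draws in at most three groups, where group \(k\)
has a fixed number \(t_i^k\) of type-\(i\) draws.  Let \(nx_i^k\) of these be
addressed to \(\emptyset\).  Let \(Z=\sum_hZ_h\), where \(Z_h\in[0,2K]\) depends
only on the sets of applications that \(h\) receives from the groups.  Let
\(\zeta(x)\) be the expectation of \(Z/n\) when these sets are instead independent
Poisson pools of intensities \(x^k\).  For every \(\eta>0\), outside a negligible
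event,
\[
  |Z/n-\zeta(x)|\le\eta
  \qquad\text{and}\qquad
  |x_i^k-t_i^k/V_i|\le\eta\quad\text{for all }i,k.
\]
\end{lemma}

\begin{proof}
The mean of \(x_i^k\) is \(\bar x_i^k=t_i^k/V_i\).  If each \(t_i^k\) is replaced
by an independent Poisson variable with that mean, the hospitals receive Poisson
pools of intensities \(\bar x^k\).  This adds or deletes \(O(\sqrt n)\) draws in
expectation, so \(\mathbb EZ/n=\zeta(\bar x)+O(n^{-1/2})\).

Changing one draw changes \(Z\) by at most \(4K\) and \(nx_i^k\) by at most one.
The bounded differences inequality \citep{McDiarmid1989} therefore bounds the
probability that any one of these quantities deviates from its mean by \(sn\) by
\(2\exp(-s^2n/(8K^2B))\).  Finally, \(\zeta\) is Lipschitz by the coupling used
for \(F^S\).
\end{proof}

We now show that the live sets met in continuations are essentially as well
behaved as independent draws.  Fix the following order of moves.  In (a), the
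first eligible doctor in some fixed order moves.  In (b), use the accepted draw of
lowest score that is not its doctor's last.  All withdrawals are made one draw at
a time, earliest draw first.  A \emph{stage} is the initial live set, or the live
set after any single addition or withdrawal.  Its \emph{totals} are its numbers of
draws of each type.

\begin{lemma}[Unique cutting]
\label{lem:cut}
Suppose that \(S'=S\) or that \(S'\) follows \(S\) by one event.  Let \(\Bad\) be a
measurable family of finite sets of draws.  Suppose that independent draws with
any fixed totals, at most \(Bn\) in all, form a member of \(\Bad\) with probability
at most \(\beta\).  In the stream model, the probability that the lists have total
length at most \(Bn\) and that the continuation of some stable cut of \(S\) has a
stage in \(\Bad\) is at most \((Bn+1)^{2m}\beta\).
\end{lemma}

\begin{proof}
Fix the totals \(t\) of the initial cut and the totals \(t'\) of the stage.  There
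are at most \((Bn+1)^{2m}\) choices, and we bound the contribution of each by
\(\beta\).

\textit{Step 1: Remove the union over cuts.}
Order the doctors, with the exiting doctor first if there is one.  For a fixed cut
\(\ell\) with totals \(t\), concatenate the live draws of the type-\(i\) doctors
into a sequence \(\xi^i\) of length \(t_i\).  The terms of
\(\xi=(\xi^1,\ldots,\xi^m)\) are independent draws, so the law of \(\xi\) does not
depend on \(\ell\).  We may therefore compute the probabilities for all cuts from
one common \(\xi\), divided into segments according to \(\ell\).

Which terms of \(\xi\) are accepted in \(S\) does not depend on this division,
because hospitals see only types and scores.  A stable division must end a segment
at every accepted term and nowhere else.  Thus at most one \(\ell\) is stable for a
given \(\xi\).  The sum over \(\ell\) of the relevant probabilities is consequently
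the probability of a single event: that \(\xi\) has a stable division whose
continuation has a stage in \(\Bad\) with totals \(t'\).  If \(S'=S\), the only
stage is the initial one, and we are done.

\textit{Step 2: Rejection chains.}
In process (a), the next doctor to move is determined by the draws already live,
and her next draw is independent of them.  We may thus extend each \(\xi^i\) to an
infinite independent sequence and take its next term whenever a type-\(i\) doctor
moves.  A stage with totals \(t'\) then consists of the first \(t_i'\) terms of each
\(\xi^i\).  This set belongs to \(\Bad\) with probability at most \(\beta\).

\textit{Step 3: Vacancy chains.}
For process (b), define the following procedure for every \(\xi\).  Mark as
\emph{final} the draws accepted in \(S\).  If a doctor exits, delete the first
remaining draw of her type, repeatedly, until a final draw has been deleted.  Then
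iterate the following operation.  Select the draw of lowest score that is
currently accepted in \(S'\) and is not final.  Delete its immediate successor,
repeatedly, until a final draw has been deleted, and mark the selected draw as
final.  Stop as soon as a required draw does not exist.

When \(\xi\) has a stable division, the final draws are the ends of the doctors'
segments after each operation.  In that case the procedure is exactly the
continuation.

Condition on the unordered sets of terms of \(\xi^1,\ldots,\xi^m\), but not on
stability.  The terms are almost surely distinct, and their orders are independent
and uniform.  Each instruction is either ``delete the first draw of type \(i\)'' or
``delete the successor of \(a\).''  It is determined by the unordered sets and by
the deletions so far.

Suppose that \(r\) draws of the relevant type remain, in uniform order.  For a
specified draw \(a'\ne a\), deleting \(a'\) is a bijection from the orders in which
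\(a'\) immediately follows \(a\) to the orders of the other \(r-1\) draws.  The
same holds for the orders in which \(a'\) comes first.  Thus each specified draw is
deleted with probability at most \(1/r\).  Given the deletion, the remaining orders
are again independent and uniform.

Now fix a subset \(J\) of the draws with totals \(t'\).  There are
\(\prod_i(t_i-t_i')!\) ways to order the draws outside \(J\) within their types.
Each choice is compatible with at most one run leading to \(J\), because the
procedure determines which type is treated next.  That run has probability at most
\(\prod_it_i'!/t_i!\).  Hence
\[
  \Pr(\text{the procedure passes through }J\mid\text{unordered sets})
  \le\prod_i\binom{t_i}{t_i'}^{-1}.
\]
Summing over \(J\in\Bad\) gives the fraction of subsets with totals \(t'\) that lie
in \(\Bad\).  A uniformly chosen subset of independent draws is itself a set of
independent draws, so the expectation of this fraction is at most \(\beta\).
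\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Fix \(S\) and \(S'\) as in Lemma~\ref{lem:cut}.  For a set \(J\) of draws, let
\(nx_i\) be its number of type-\(i\) draws addressed to \(\emptyset\).  For
\(R\in\{S,S'\}\), let \(N_i^R\) be its number of type-\(i\) draws accepted in \(R\),
including those addressed to \(\emptyset\).  Call \(J\) \emph{typical} if
\begin{equation}
  \Bigl|F_i^R(x)-\frac{N_i^R-D_i(R)}n\Bigr|\le\frac\varepsilon2
  \qquad\text{for all \(i\) and both \(R\).}
  \label{eq:typical}
\end{equation}
Apply Lemma~\ref{lem:conc} with \(Z_h\) equal to the number of type-\(i\) hires of
\(h\).  It shows that independent draws are typical outside a negligible event.  By
Lemmas~\ref{lem:cut} and~\ref{lem:replace}, outside a negligible event in the logit
model, every stage of the continuation of every stable matching of \(S\) is
typical.

At the initial stage, \(N_i^S=D_i(S)\) and \(x=u(\mu)\).  This proves (i).

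Suppose that (ii) fails.  The continuation must then be of kind (a).  At the first
stage with \(x\not\le b\), some \(i\) satisfies \(b_i<x_i\le b_i+1/n\), while
\(x_j\le b_j\) for \(j\ne i\).  The monotonicity and Lipschitz properties of
\(F^{S'}\) give
\[
  F_i^{S'}(x)\ge F_i^{S'}(b)-O(1/n)>\varepsilon/2.
\]
But \(N_i^{S'}\le D_i(S')\) by Lemma~\ref{lem:cont}, which contradicts
\eqref{eq:typical}.

If (iii) fails, the continuation is of kind (b).  At the first stage with
\(x\not\ge b\), some \(i\) satisfies \(b_i-1/n\le x_i<b_i\), while \(x_j\ge b_j\) for
\(j\ne i\).  Then \(b_i>0\) and \(F_i^{S'}(x)<-\varepsilon/2\).  But
\(N_i^{S'}\ge D_i(S')\), since a withdrawing doctor who remains in the market keeps
the accepted application to which she is moving.  This again contradicts
\eqref{eq:typical}.

If the failure probability for one pair \((S,S')\) is at most \(e^{-c_0n}\), take
\(c=c_0/3\) and sum over the pairs in \(\Pop\).
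\end{proof}

\begin{remark}[Uniformity]
Only the family \(\Pop\) has to be fixed in advance.  The initial stable matching
and the route through \(\Pop\) may be chosen after all preferences are known.
\end{remark}

\section{The Hysteresis Law}
\label{sec:law}

Fix finitely many \emph{kinds} of hospitals, each specified by a hiring rule and an
attractiveness vector.  An \emph{environment} \(\Env\) gives a mass \(\lambda_i\) to
each doctor type and a mass to each hospital kind.  The \emph{composition} of a
population made up of these types and kinds is its vector of counts divided by
\(n\).  The functions \(F^S\) and \(Q^S\) depend affinely on the composition, so they
extend to functions \(F\) and \(Q\) for every environment.  From now on \(K\) is large
enough that populations near the environments considered are admissible.

\begin{definition}[Regular environments and rising solutions]
A \emph{solution} of an environment is a zero of \(F\) in \(\mathbb R_+^m\).  The
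environment is \emph{regular} if \(\lambda>0\) and the Jacobian \(F'(u)\) is
nonsingular at every solution.  A solution \(u\) is \emph{rising} if \(F'(u)y>0\) for
some \(y>0\).
\end{definition}

By Sard's theorem, for given hospital masses almost every \(\lambda>0\) is regular.
A regular environment has finitely many solutions, since they are isolated and lie
in \([0,\lambda]\), and each is strictly positive.  At a rising solution,
\begin{equation}
  F(u-sy)<0<F(u+sy)\qquad\text{for all small }s>0.
  \label{eq:box}
\end{equation}

\begin{lemma}[Nearest solutions]
\label{lem:nearest}
Let the environment be regular and let \(b\ge0\).  If \(F(b)<0\), there is a least
solution \(u\ge b\), and it is rising.  If \(F(b)>0\), there is a greatest solution
\(u\le b\), and it is rising.
\end{lemma}

\begin{proof}
Solutions are the fixed points of the bounded, continuous, order-preserving map
\(\Phi_i(u)=\lambda_i/(1+Q_i(u))\).  If \(F(b)<0\), then \(\Phi(b)\ge b\), so iteration
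from \(b\) converges to the least solution \(u\ge b\).

For small \(s>0\), the same iteration with \(\lambda-s\one\) in place of \(\lambda\)
gives \(u(s)\in[b,u]\) with \(F(u(s))=-s\one\).  Every limit point as \(s\to0\) is a
solution in \([b,u]\), so \(u(s)\to u\).  By the inverse function theorem,
\((u-u(s))/s\) tends to \(y:=F'(u)^{-1}\one\), and hence \(y\ge0\).  The off-diagonal
entries of \(F'(u)\) are nonpositive, so \(F'(u)y=\one\) forces \(y>0\).  The second
assertion is symmetric, with \(\lambda+s\one\).
\end{proof}

A change of environment is \emph{adverse} if no doctor mass falls and no hospital
mass rises.  It is \emph{favorable} if its reverse is adverse.  A \emph{shock path}
is a sequence \(\Env^0,\ldots,\Env^r\) in which \(\Env^0\) has no doctors, the other
environments are regular, and every change is adverse or favorable.

A history \emph{follows} the path \emph{with tolerance} \(\eta\) if there are dates
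\(\tau_0\le\cdots\le\tau_r\) with two properties.  The composition at \(\tau_j\) is
within \(\eta\) of \(\Env^j\).  Between \(\tau_{j-1}\) and \(\tau_j\), each coordinate
of the composition is within \(\eta\) of the interval between its values in
\(\Env^{j-1}\) and \(\Env^j\).  Only the composition is restricted.  All four kinds of
event may occur in every phase, and every agent may be replaced many times.

\begin{theorem}[Hysteresis law]
\label{thm:law}
Given a shock path, set \(u^0=0\) and
\[
  u^j=
  \begin{cases}
  \text{the least solution \(u\ge u^{j-1}\) of \(\Env^j\),}
     &\text{if change \(j\) is adverse,}\\
  \text{the greatest solution \(u\le u^{j-1}\) of \(\Env^j\),}
     &\text{if change \(j\) is favorable.}
  \end{cases}
\]
The solutions \(u^1,\ldots,u^r\) exist and are rising.  For every \(\delta>0\) there
are \(\eta,c>0\) such that, for all large \(n\), any fixed population sequence of
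length at most \(e^{cn}\) that follows the path with tolerance \(\eta\) satisfies
\[
  \|u(\mu_{\tau_j})-u^j\|\le\delta\qquad(j=0,\ldots,r)
\]
with probability at least \(1-e^{-cn}\).  If \(\Env^j=\Env^{j-1}\), then
\(u^j=u^{j-1}\), and on the same event the bound holds at every date of phase \(j\).
\end{theorem}

\begin{proof}
Write \(F^j\) for the balance function of \(\Env^j\).  Consider histories that follow
the path with tolerance \(\varepsilon\) and satisfy, from date \(\tau_0\) to date
\(\tau_r\), the conclusions of Theorem~\ref{thm:barrier} with the same
\(\varepsilon\).  We show by induction that \(u(\mu_{\tau_j})\to u^j\) uniformly over
these histories as \(\varepsilon\to0\).  Theorem~\ref{thm:barrier} then supplies the
probability bound.  For \(j=0\) the claim holds because there are at most
\(\varepsilon n\) doctors of each type.

Suppose that change \(j\) is adverse, so that \(F^j\le F^{j-1}\).  If \(j=1\), put
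\(b^-=0\).  Otherwise use \eqref{eq:box} to choose \(0<b^-<u^{j-1}\), arbitrarily
close to \(u^{j-1}\), with \(F^{j-1}(b^-)<0\).  In both cases \(F^j(b^-)<0\).  Since
\(\Env^j\) has finitely many solutions, we may assume that those above \(b^-\) are
exactly those above \(u^{j-1}\).  By Lemma~\ref{lem:nearest}, \(u^j\) exists and is
rising.  Choose \(b^+>u^j\) with \(F^j(b^+)>0\), so close that \(u^j\) is the only
solution of \(\Env^j\) in the box \([b^-,b^+]\).

For small \(\varepsilon\), the induction hypothesis places \(u(\mu_{\tau_{j-1}})\) in
this box.  Every population \(S\) in phase \(j\) satisfies
\[
  F^j-O(\varepsilon)\le F^S\le F^{j-1}+O(\varepsilon).
\]
Parts (ii) and (iii) of Theorem~\ref{thm:barrier} therefore keep unemployment in the
box throughout the phase.  By part (i), every limit point of \(u(\mu_{\tau_j})\) is a
solution of \(\Env^j\) in the box, and so equals \(u^j\).

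A favorable change is treated symmetrically.  If \(\Env^j=\Env^{j-1}\), the box can
be taken arbitrarily small, which gives the last assertion.
\end{proof}

\begin{example}[One senior or two juniors]
\label{ex:senior}
Take one type of doctor and \(n\) hospitals of attractiveness \(100\).  A doctor
qualifies as a senior at a hospital if her score there exceeds \(0.9\).  Each hospital
hires only its best senior applicant if it has one, and otherwise up to two applicants
with the highest scores.  The balance equation is
\[
  u+1+e^{-10u}-(2+90u)e^{-100u}=\lambda .
\]
Numerically, the left side rises to about \(1.616\), falls to about \(1.330\), and then
rises again.  For \(\lambda=1.5\) the solutions are about \(0.027\), \(0.088\), and
\(0.493\).

If the labor force grows from zero to \(1.5n\), the unemployment rate is about \(2\%\).
If it grows to \(1.62n\) and returns to \(1.5n\), the rate is about \(33\%\), even when
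the terminal agents are the same.  Both rates survive exponentially many replacements
of doctors and hospitals.  A temporary fall of the labor force to \(1.32n\) restores
the low rate, and a fall to \(1.34n\) does not.
\end{example}

\section{Historically Reachable Outcomes}
\label{sec:reachable}

Two questions remain.  Does unemployment determine the matching?  Can histories outside
the class of Theorem~\ref{thm:law} reach other solutions?  Both are answered by
comparing two stable matchings.

Let \(\mu\) and \(\mu'\) be stable in admissible populations \(S\) and \(S'\), which may
now differ arbitrarily.  Put \(u=u(\mu)\) and \(u'=u(\mu')\).  Let \(nw_i\) be the number
of type-\(i\) doctors in \(S\cap S'\) who are unemployed in both matchings, and put
\[
  \Delta:=u-w\ge0,\qquad \Delta':=u'-w\ge0.
\]
At a hospital \(h\in S'\), take independent Poisson pools \(P^0,P^1,P^2\) of intensities
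\(w,\Delta,\Delta'\).  Let \(r_{hi}\) be the probability that a type-\(i\) test
application is accepted in \(S'\) against \(P^0\cup P^2\), but is not accepted in \(S\)
against \(P^0\cup P^1\).  Define \(R_i:=n^{-1}\sum_{h\in S'}v_{hi}r_{hi}\).

\begin{lemma}[Overlap equation]
\label{lem:overlap}
For every \(\varepsilon>0\), outside a negligible event, all such pairs \((\mu,\mu')\)
satisfy
\begin{equation}
  \Bigl|\Delta_i\bigl(1+Q_i^S(u)\bigr)-w_iR_i-\frac{D_i(S\setminus S')}n\Bigr|
  \le\varepsilon\qquad\text{for all }i,
  \label{eq:overlap}
\end{equation}
and at most \(n(m\|\Delta+\Delta'\|/p+\varepsilon)\) doctors of \(S\cap S'\) have
different assignments in \(\mu\) and \(\mu'\).
\end{lemma}

\begin{proof}
Work in the stream model.  A pair of cuts divides the live draws into three groups:
group \(0\) is live in both, group \(1\) only in the first, and group \(2\) only in the
second.  Concatenating by group and type gives \(3m\) sequences of independent draws.
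Their law depends only on their lengths, and they determine which draws are accepted
in each of the two populations.

At most one pair of stable cuts produces given sequences, as can be seen by reading them
doctor by doctor.  A doctor in \(S\cap S'\) takes group-\(0\) draws up to the first one
accepted in at least one population.  If that draw is not accepted in \(S\), she
continues in group \(1\) up to the first accepted draw.  If it is not accepted in \(S'\),
she does the same in group \(2\).  A doctor in only one population takes draws from the
corresponding group up to the first accepted one.

As in Step~1 of Lemma~\ref{lem:cut}, a union bound over pairs of stable cuts therefore
costs only the \((Bn+1)^{3m}\) choices of lengths.  We may thus apply
Lemma~\ref{lem:conc} to all pairs at once, and then return to the logit model by
Lemma~\ref{lem:replace}.  The three groups contain \(nw\), \(n\Delta\), and \(n\Delta'\)
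draws addressed to \(\emptyset\).

Let \(Z_h\) count the type-\(i\) draws of group \(0\) that \(h\) accepts in at least one
population.  Each doctor of \(S\cap S'\) has exactly one group-\(0\) draw that is accepted
in at least one population, so \(nw_i+Z=D_i(S\cap S')\).  Mecke's formula gives
\(\zeta=w_i(Q_i^S(u)+R_i)\).  Hence
\[
  \bigl|w_i\bigl(1+Q_i^S(u)+R_i\bigr)-D_i(S\cap S')/n\bigr|\le\varepsilon/2.
\]
Together with \(|F_i^S(u)|\le\varepsilon/2\) from Theorem~\ref{thm:barrier}, this gives
\eqref{eq:overlap}.  Finally, a doctor with different assignments owns a draw in group
\(1\) or \(2\).  The second estimate of Lemma~\ref{lem:conc} and \(V_i\le n/p\) give the
stated bound on the number of these draws.
\end{proof}

In the next two theorems, \(\Env\) is a regular environment and \(\delta>0\) is less than
half the distance between any two of its solutions.  A matching is \emph{near} a solution
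\(u^*\) if \(\|u(\mu)-u^*\|\le\delta\).

\begin{theorem}[Unemployment determines the matching]
\label{thm:cluster}
There are \(\eta,c>0\) such that, for all large \(n\) and every population \(S\) with
composition within \(\eta\) of \(\Env\), the following holds with probability at least
\(1-e^{-cn}\).  Every stable matching of \(S\) is near a solution, and any two stable
matchings near the same rising solution differ for at most \(\delta n\) doctors.
\end{theorem}

\begin{proof}
Assume the conclusions of Theorem~\ref{thm:barrier} and Lemma~\ref{lem:overlap} with
\(S'=S\), and let \(\eta,\varepsilon\to0\).  By compactness, the distance from \(u(\mu)\)
to the set of solutions tends to zero uniformly.  This proves the first assertion.

For pairs near a rising solution \(u^*\), every limit point of \((u,u',w)\) has
\(u=u'=u^*\), and hence \(\Delta'=\Delta\).  By the last part of
Lemma~\ref{lem:overlap}, it suffices to prove that \(\Delta=0\) at such a point.  There
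\eqref{eq:overlap} becomes
\[
  \Delta_i\bigl(1+Q_i(u^*)\bigr)=w_iR_i .
\]

Condition on the test application and on \(P^0\), and let \(f(P)\in\{0,1\}\) indicate
acceptance against \(P^0\cup P\).  Since \(P^1\) and \(P^2\) are independent with the same
law, \(r_{hi}\) is the expectation of the conditional variance of \(f(P^1)\).  We use the
Poincar\'e inequality for a Poisson process \(P\) with intensity measure \(\nu\)
\citep[Theorem~18.7]{LastPenrose2017}:
\[
  \Var f(P)\le\mathbb E\int\bigl(f(P\cup\{a\})-f(P)\bigr)^2\,\nu(da).
\]
By substitutability, the integrand indicates that \(a\) turns acceptance into rejection.
The pool \(P^0\cup P^1\) has intensity \(u^*\), so \eqref{eq:pivot} gives
\(r_{hi}\le-\sum_j\Delta_j\partial_jq_{hi}(u^*)\).  Since \(w\le u^*\), it follows that
\[
  \Delta_i\bigl(1+Q_i(u^*)\bigr)\le-u_i^*\sum_j\Delta_j\partial_jQ_i(u^*),
  \qquad\text{that is,}\qquad F'(u^*)\Delta\le0.
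\]

Take \(y>0\) with \(F'(u^*)y>0\), and let \(s=\max_j\Delta_j/y_j\) be attained at \(i\).
The vector \(sy-\Delta\) is nonnegative and vanishes in coordinate \(i\).  Since the
off-diagonal entries of \(F'(u^*)\) are nonpositive,
\(s(F'(u^*)y)_i\le(F'(u^*)\Delta)_i\le0\).  Hence \(s=0\).
\end{proof}

A solution \(u^*\) is \emph{irreducible} if there is no nonempty proper set \(I\) of types
such that \(\partial_jF_i(u^*)=0\) for all \(i\in I\) and \(j\notin I\).  This says that all
types compete with each other, directly or indirectly.  It always holds when \(m=1\).

\begin{theorem}[Characterization of the reachable outcomes]
\label{thm:reach}
There are \(\eta,c>0\) such that the following holds for all large \(n\), every population
\(S\) with composition within \(\eta\) of \(\Env\), and every solution \(u^*\).
\begin{enumerate}[label=(\roman*)]
\item If \(u^*\) is rising, some fixed sequence of \(O(n)\) events, involving \(O(n)\)
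temporary agents, leads from the empty market to \(S\) and ends near \(u^*\) with
probability at least \(1-e^{-cn}\).
\item If \(u^*\) is irreducible and not rising, every fixed sequence of at most \(e^{cn}\)
admissible populations leading from the empty market to \(S\) ends near \(u^*\) with
probability at most \(e^{-cn}\).  Its temporary hospitals may have any hiring rules allowed
in Section~\ref{sec:model}.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part (i)]
The use of temporary agents as a scaffold comes from \citet{Yang2026}.  Here only their
numbers depend on the target.  Choose \(0<b^-<u^*<b^+\) within \(\delta\) of \(u^*\) such
that \(F(b^-)<0<F(b^+)\), and put \(\varphi(x)=1-e^{-x}\).

For each type \(i\), add a mass \(\rho\) of temporary hospitals that hire their best
applicant, with attractiveness \(1\) for type \(i\) and \(0\) for the other types.  Add also
a mass \(\rho\varphi(u_i^*)\) of temporary type-\(i\) doctors.  The balance function becomes
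\[
  F_i^\rho(u)=F_i(u)+\rho\bigl(\varphi(u_i)-\varphi(u_i^*)\bigr).
\]
For every \(\rho\ge0\) we have \(F^\rho(b^-)\le F(b^-)\) and \(F^\rho(b^+)\ge F(b^+)\).  Fix
\(\rho\) so large that \(F_i^\rho(u)\le-1\) whenever \(u\in[0,b^+]\) and \(u_i<b_i^-\).  We
apply Theorem~\ref{thm:barrier} with a correspondingly larger \(K\) and with
\(\varepsilon\) and \(\eta\) small.

Let all hospitals enter, and then all doctors.  While the doctors enter, the balance
function is at least \(F^\rho-O(\eta+1/n)\), so unemployment stays below \(b^+\).  Once they
have all entered, Theorem~\ref{thm:barrier}(i) forces it above \(b^-\).  Now remove the
temporary agents in proportion, so that the balance function is always within
\(O(\eta+1/n)\) of some \(F^{\rho'}\) with \(0\le\rho'\le\rho\).  Both barriers remain in
force, and the history ends in \([b^-,b^+]\).
\end{proof}

\begin{proof}[Proof of part (ii)]
Let the sequence be \(S_0,\ldots,S_T=S\).  Assume the conclusions of
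Theorem~\ref{thm:barrier} and Lemma~\ref{lem:overlap} for all pairs of its populations, with
an accuracy \(\varepsilon\) chosen below.  For small \(c\), these fail with probability at
most \(e^{-cn}\).

\textit{Step 1: Barriers around \(u^*\).}
Apply the Perron--Frobenius theorem to \(\alpha I-F'(u^*)\) for large \(\alpha\).  It gives a
real eigenvalue \(\kappa\) of \(F'(u^*)\), with a right eigenvector \(y>0\) and a left
eigenvector \(z>0\).  Since \(\Env\) is regular and \(u^*\) is not rising, \(\kappa<0\).
Hence
\begin{equation}
  F(u^*-sy)>0>F(u^*+sy)\qquad\text{for all small }s>0.
  \label{eq:repel}
\end{equation}

Any other solution \(\hat u\) that is comparable with \(u^*\) differs from it in every
coordinate.  Indeed, if \(\hat u_i=u_i^*\), then \(Q_i(\hat u)=Q_i(u^*)\), so the monotone
function \(Q_i\) is constant on the box between the two solutions.  Then
\(\partial_jF_i(u^*)=0\) whenever \(\hat u_j\ne u_j^*\), and the set of such \(i\) contradicts
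irreducibility.  Fix \(s\) in \eqref{eq:repel} so small that \(u^*-sy>0\) and every other
comparable solution is strictly below \(u^*-sy\) or strictly above \(u^*+sy\).

\textit{Step 2: A gap near \(u^*\).}
Measure the distance between populations by
\[
  \dist(S,S'):=\frac1n\sum_i\Bigl(D_i(S\mathbin\triangle S')
  +\sum_{h\in S\triangle S'}v_{hi}\,q_{hi}(0)\Bigr).
\]
By \eqref{eq:bounds}, on bounded sets the functions \(F\), \(Q\), and the first derivatives of
\(Q\) differ among \(S\), \(S'\), and \(S\cap S'\) by \(O(\dist(S,S'))\).

We claim that there are constants \(\theta,C>0\) with the following property.  If
\(\eta\le\theta\), \(\dist(S,S')\le\theta\), and \(u,u',w\) are all within \(\theta\) of
\(u^*\), then
\begin{equation}
  \|u-w\|+\dist(S,S')\le C\varepsilon .
  \label{eq:gap}
\end{equation}
For \(h\in S'\setminus S\) we have \(r_{hi}=q_{hi}(u')\).  For \(h\in S\cap S'\), consider the
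event that \(P^2\) is empty and \(P^1\) consists of one application that turns acceptance into
rejection.  By \eqref{eq:pivot},
\[
  r_{hi}\ge-e^{-Km\|\Delta+\Delta'\|}\sum_j\Delta_j\,\partial_jq_{hi}(w).
\]
Substituting in \eqref{eq:overlap} gives
\[
  \frac{D_i(S\setminus S')}n+\frac{w_i}n\sum_{h\in S'\setminus S}v_{hi}\,q_{hi}(u')
  \le\bigl(F'(u^*)\Delta\bigr)_i+o(1)\|\Delta\|+\varepsilon,
\]
where \(o(1)\) tends to zero with \(\theta\), uniformly in \(n\) and \(S'\).  Multiply by
\(z_i\) and sum.  The first terms on the right add up to \(\kappa\,z\cdot\Delta\), which is at
most a negative constant times \(\|\Delta\|\).  For small \(\theta\), the \(w_i\) are bounded
away from zero, and \eqref{eq:bounds} yields
\[
  \|\Delta\|+\frac1n\sum_i\Bigl(D_i(S\setminus S')
  +\sum_{h\in S'\setminus S}v_{hi}\,q_{hi}(0)\Bigr)=O(\varepsilon).
\]
Adding the same estimate with \(S\) and \(S'\) exchanged proves \eqref{eq:gap}.

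\textit{Step 3: Go back through the history.}
Choose \(0<\theta_1<\min\{\delta,\theta/4,s\min_iy_i\}\) with two further properties.  The
closed \(\theta_1\)-neighborhoods of the other comparable solutions lie below \(u^*-sy\) or
above \(u^*+sy\).  No point within \(\theta_1\) of an incomparable solution is comparable with
a point within \(\theta_1\) of \(u^*\).

Next choose \(\gamma,\eta\le\theta\) and \(\varepsilon\) so small that, whenever
\(\dist(S,S_\tau)\le\gamma\), the vector \(u(\mu_\tau)\) is within \(\theta_1\) of a solution
and \eqref{eq:repel} holds for \(F^{S_\tau}\) with a margin greater than \(\varepsilon\).
Require also that \(C\varepsilon\le\min\{\gamma/2,\theta/4\}\).

Suppose that \(\mu_T\) is near \(u^*\).  Let \(w^\tau\) be the vector \(w\) for the pair
\((\mu_T,\mu_\tau)\).  We show by backward induction that
\begin{equation}
  \|u(\mu_\tau)-u^*\|\le\theta_1,
  \qquad
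  \|u(\mu_T)-w^\tau\|+\dist(S,S_\tau)\le C\varepsilon .
  \label{eq:induction}
\end{equation}
This holds at \(T\).  Assume it at \(\tau+1\).  One event changes the distance by \(O(1/n)\), so
\(\dist(S,S_\tau)\le\gamma\), and \(u(\mu_\tau)\) is within \(\theta_1\) of a solution.  By
Lemma~\ref{lem:cont} it is comparable with \(u(\mu_{\tau+1})\).  If that solution were not
\(u^*\), then \(u(\mu_\tau)\) would lie below \(u^*-sy\) or above \(u^*+sy\).  By
Theorem~\ref{thm:barrier}, so would \(u(\mu_{\tau+1})\), contrary to the induction hypothesis.
This proves the first inequality at \(\tau\).

The sets of unemployed doctors at the two dates are nested, so
\[
  \|w^\tau-w^{\tau+1}\|\le\|u(\mu_\tau)-u(\mu_{\tau+1})\|\le2\theta_1 .
\]
Thus \(\|w^\tau-u^*\|\le3\theta_1+C\varepsilon\le\theta\), and \eqref{eq:gap} gives the second
inequality.

At date \(0\) the market is empty, so \(u(\mu_0)=0\).  Since \(\theta_1<sy_i<u_i^*\), this
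contradicts \eqref{eq:induction}.
\end{proof}

\section{Interpretation and Further Questions}
\label{sec:discussion}

\subsection{When history matters}

Say that an environment has a \emph{small stable set} if, along populations whose compositions
converge to it, the largest number of doctors on which two stable matchings differ is \(o(n)\)
in probability.  All histories then lead to essentially the same matching.

\begin{corollary}
\label{cor:criterion}
A regular environment has a small stable set if and only if it has exactly one solution.
Suppose that \(m=1\), fix the hospital masses, and put \(g(u)=uQ(u)\).  If \(u+g(u)\) is
nondecreasing, the stable set is small at every regular \(\lambda\).  Otherwise there is an
interval such that, at every regular \(\lambda\) in it, two shock paths that change only the
labor force end at different unemployment levels.
\end{corollary}

\begin{proof}
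Lemma~\ref{lem:nearest}, with \(b=0\) and with \(b>\lambda\), shows that the least and greatest
solutions exist and are rising.  If they coincide, Theorem~\ref{thm:cluster} applies.  If they
do not, Theorem~\ref{thm:reach}(i) gives stable matchings near both.

Let \(m=1\).  If \(u+g(u)\) is nondecreasing, every regular \(\lambda\) has one solution.
Otherwise choose \(a<a'\) with \(a+g(a)>a'+g(a')\), and a regular \(\lambda\) strictly between
these values.  Its least solution is below \(a\), and its greatest solution \(\bar u\) is above
\(a'\).  The path \(0,\lambda\) of labor forces ends at the least solution.  The path
\(0,\lambda',\lambda\) ends at \(\bar u\) whenever \(\lambda'\) is regular and exceeds the
maximum of \(u+g(u)\) on \([0,\bar u]\).
\end{proof}

\subsection{Relation to the law of aggregate demand}

Let \(m=1\).  Multiplying every attractiveness by \(k\) scales the expected length of the lists
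and replaces \(g(u)\) by \(g(ku)\).  The curve \(u+g(ku)\) is nondecreasing for every \(k>0\)
exactly when \(g\) is nondecreasing.  History is therefore irrelevant at all list lengths and all
regular labor forces exactly when aggregate expected hiring does not fall as applicant pools
grow.

The law of aggregate demand implies this condition, but the converse is false.  Add to
Example~\ref{ex:senior} another \(n\) hospitals of attractiveness \(10\), each hiring its best
applicant.  Then \(g(u)=2-(2+90u)e^{-100u}\), which is increasing.  Half of the hospitals still
violate the law, yet the stable set is small.

\subsection{Limits of the present results}

The proofs use the logit form of doctors' preferences, which makes successive applications
nearly independent and identically distributed.  They also use independent scores, so
correlation across hospitals enters only through finitely many doctor types.  We have not treated
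other preference distributions, or lists whose expected length grows with \(n\).

Population sequences are fixed independently of the random draws.  This is why
Theorem~\ref{thm:reach}(ii) does not bear on constructions like that of \citet{Yang2026}, where
temporary agents are tailored to one realized matching.  We also do not decide whether stable
matchings near the nonrising solutions exist with probability bounded away from zero.

Finally, the constant \(c\) is not optimized.  It would be interesting to find the exact
exponential rate at which random turnover carries a market from one rising solution to another,
and hence which solution prevails in the very long run.

\section{Conclusion}

In large logit markets with substitutable hiring, one explicit balance function governs the
effect of history.  In regular environments, unemployment stays at a rising solution through
exponentially long turnover, and a one-directional shock moves it to the nearest solution in the
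direction of the shock.  That solution determines the assignments of almost all doctors.

When the types compete irreducibly, the rising solutions are exactly the outcomes reachable by
histories of the kind studied here.  An observer who knows the terminal market but not its past
is then left with finitely many essentially different matchings, and their number can be read
from the balance equation.

\begin{thebibliography}{99}
\bibitem[Cheng(2016)]{Cheng2016}
Cheng, C.~T. (2016).
On the stable matchings that can be reached when the agents go marching in one by one.
\emph{SIAM Journal on Discrete Mathematics} 30, 2047--2063.
\end{thebibliography}

\end{document}
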